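# What the null-space score of a neural network can detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kyrillidis, Liu and Caramanis flag an input as adversarial when the gradient of its prediction leaves the range of the estimated error covariance. Their rationale is that this matrix is degenerate because the data lie on a low-dimensional manifold. We ask which inputs receive score zero. For feedforward networks with softplus, sigmoid or tanh units, of any size and at *every* value of the weights, we prove that a linear relation among the parameter derivatives that holds on a connected algebraic manifold holds on its whole affine hull. The exact null space therefore ignores curvature and intrinsic dimension, and a network is determined by its values on any arc of the moment curve. Scores built from derivatives of order $j$ recover the equations of degree $j$ of the manifold, and no more. For arbitrary finite data, we compute the Jacobian rank of a deep softplus network at almost every weight, and find that the score is again governed by one affine subspace.

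## 1 Introduction

Li et al. [LKLC18] estimate the sandwich covariance of an $M$-estimator from stochastic gradients, and apply it to adversarial examples. Let $\Psi(x;\theta)$ be the output of a network with parameter $\theta\in\mathbb R^p$. Let $H$ be the Hessian of the empirical risk and $G$ the second moment matrix of the loss gradients. Their score of an input $x$ is

$$
\frac{\|(I-P_V)\nabla_\theta\Psi(x;\theta)\|_2}{\|\nabla_\theta\Psi(x;\theta)\|_2},\qquad V=\operatorname{range}(H^+GH^+), \tag{1}
$$

where $P_V$ is the orthogonal projection onto $V$. A positive score is read as an infinitely wide confidence interval for the prediction. They test the score on a softplus network with one hidden layer, and give no theorem about it.

We study the *accepted set*

$$
\mathcal A=\{x\in\mathbb R^d:\nabla_\theta\Psi(x;\theta)\in V\}.
$$

The manifold rationale suggests that $\mathcal A$ should follow the data manifold. Networks approximate every continuous function on compact sets, so there is no evident obstacle. Genericity arguments cannot settle the question, because a minimizer of the risk is chosen by the data and may be exceptional.

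We prove the following; Section 6 compares these results with earlier work.

- **Every weight.** On a connected algebraic manifold, the score either is positive almost everywhere or vanishes on the whole affine hull (Theorem 1, Corollary 1). This covers exact minimizers, skip connections and shared weights.
- **Higher-order scores.** Derivatives of order $j$ detect the polynomial equations of degree at most $j$. This holds for finite samples, uniformly in the weights (Theorem 2).
- **Quantized inputs.** With no assumption on the data, all but $O(Q^\epsilon)$ accepted points of a grid of mesh $1/Q$ lie on entire lines of accepted inputs (Theorem 3).
- **Every data set.** For fully connected softplus networks of any depth, we give the exact generic Jacobian rank on any set of distinct inputs, and identify the accepted subspace (Theorem 4, Corollary 3).

## 2 Algebraic data manifolds

A *network* starts from $z_0=1$ and $(z_1,\dots,z_d)=x$, and computes

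$$
u_t=\sum_{s<t}w_{ts}z_s,\qquad z_t=\sigma_t(u_t),\qquad t=d+1,\dots,T.
$$

Its output is a further linear combination $\Psi=u_{T+1}$. Each $\sigma_t$ is the softplus $\sigma(u)=\log(1+e^u)$, the sigmoid $\sigma'$, or $\tanh$. The weights $w_{ts}$ are fixed polynomials in $\theta$, so they may be free, tied or absent.

An *algebraic manifold* is a connected real analytic submanifold $M\subset\mathbb R^d$ of positive dimension that is a semialgebraic set. Examples include spheres, orbits of compact connected linear groups, and graphs of polynomial maps over a ball. Let $Z_j(M)$ be the common zero set of the polynomials of degree at most $j$ that vanish on $M$. Thus $Z_1(M)$ is the affine hull $\operatorname{aff}M$.

**Theorem 1.** *Let $M$ be an algebraic manifold and $j\ge1$. For every network and every $\theta$, a real linear combination of $\Psi(\cdot\,;\theta)$ and its $\theta$-derivatives of order at most $j$ that vanishes on $M$ also vanishes on $Z_j(M)$.*

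Take $j=1$. An analytic function that vanishes on a set of positive measure in $M$ vanishes on $M$. Applying the theorem to $v^\top\nabla_\theta\Psi$ for all $v\perp V$ gives a dichotomy.

**Corollary 1.** *Let $P$ have a density on an algebraic manifold $M$. For every $\theta$ and every subspace $V\subseteq\mathbb R^p$, either $P(\mathcal A)=0$ or $\mathcal A\supseteq\operatorname{aff}M$.*

So the test "score $>0$" either flags almost every clean input or misses every attack inside the affine hull. This holds for any sample size and any training method. Likewise, the Fisher information has the same null space under $P$ as under a density on $\operatorname{aff}M$.

The difference of two networks is a network, which gives an identity theorem.

**Corollary 2.** *Two networks of any sizes that agree on an algebraic manifold agree on its affine hull. In particular, if they agree on an arc of the curve $(t,t^2,\dots,t^d)$, they agree on $\mathbb R^d$.*

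For instance, no level set of a nonconstant network on $\mathbb R^d$, $d\ge2$, contains a cap of a $(d-1)$-sphere. The proof shows that Corollary 2 also allows SiLU units $u\sigma'(u)$.

### 2.1 Higher-order scores from finite samples

For the logistic loss, with $H$ replaced by its Gauss–Newton part, both $H$ and $G$ have range

$$
V_n=\operatorname{span}\{\nabla_\theta\Psi(x_i;\theta):i\le n\},
$$

so $V=V_n$ in (1). More generally, let $D^j\Psi\in\mathbb R^{N_j}$ list the $\theta$-derivatives of orders $1,\dots,j$. The score of order $j$ projects $D^j\Psi(x;\theta)$ off the span of its training values. It accepts

$$
\mathcal A_j=\big\{x:D^j\Psi(x;\theta)\in\operatorname{span}\{D^j\Psi(x_i;\theta):i\le n\}\big\}.
$$

**Theorem 2.** *Let $x_1,\dots,x_n$ be i.i.d. with a density on an algebraic manifold $M$, and let $n\ge p+N_j$. Almost surely, for all $\theta$ simultaneously,*

$$
Z_j(M)\subseteq\mathcal A_j .
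$$

*Suppose also that the $d$ input weights and the bias $b$ of some unit are distinct coordinates of $\theta$, used nowhere else. Then*

$$
\mathcal A_j\subseteq Z_j(M)\cup\{x:\partial_b^j\Psi(x;\theta)=0\}.
$$

Consider the network of [LKLC18], with one softplus layer and at least one nonzero output weight. Since $\sigma'$ and $\sigma''$ are positive, the two inclusions meet:

$$
\mathcal A_1=\operatorname{aff}M\quad(n\ge2p),\qquad\qquad \mathcal A_2=Z_2(M)\quad(n\ge p+N_2). \tag{2}
$$

The first-order score accepts exactly the inputs with zero residual after projection on all principal components of positive variance. The second-order score recovers any such manifold that is cut out by quadrics.

## 3 Quantized inputs

Images lie on a grid. Theorem 1 constrains the accepted grid points even when no manifold is assumed.

**Theorem 3.** *Fix an architecture and $\epsilon>0$. There is a constant $C$ such that, for every $\theta$, every subspace $V$ and every integer $Q\ge1$, all but at most $CQ^\epsilon$ points of $\mathcal A\cap\{0,1/Q,\dots,1\}^d$ lie on an entire line contained in $\mathcal A$.*

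With $V=V_n$ every training input is accepted. Hence any quantized data set with more than $CQ^\epsilon$ distinct inputs forces the score to vanish arbitrarily far from the data, whatever the weights. The constant is not explicit, so this is a statement about fine grids.

## 4 Arbitrary finite data

We now allow any inputs and exclude a null set of weights. Consider the fully connected softplus network

$$
h^0=x,\qquad u^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\sigma(u^\ell)\ \ (\ell\le L),\qquad \Psi=u^{L+1}\in\mathbb R,
$$

with $L\ge1$ and all weights and biases free. Let $m$ be the width of the first hidden layer, and $q$ the number of parameters outside that layer. Given distinct inputs $x_1,\dots,x_n$, define the *excess* of an affine subspace $F$, with $\dim\emptyset=-1$, by

$$
\operatorname{ex}(F)=\#\{i:x_i\in F\}-m(\dim F+1)-q,\qquad e^\star=\max_F\operatorname{ex}(F).
$$

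**Theorem 4.** *For any distinct inputs and Lebesgue almost every $\theta$,*

$$
\dim V_n=n-\max\{e^\star,0\}. \tag{3}
$$

In particular, the empirical neural tangent kernel is generically invertible if and only if every affine subspace of dimension $k$ contains at most $m(k+1)+q$ inputs. The delicate case is lattice data. There the functions $e^{w^\top x_i}$ are algebraically dependent, so the slopes of a unit at different inputs cannot be treated as free variables.

Write $\tilde x=(x,1)$.

**Corollary 3.** *If $e^\star\ge0$, the excess has a largest maximizer $F^\star$. Otherwise set $F^\star=\emptyset$. Take $V=V_n$.*

*(i) Almost every $\theta$ accepts all of $F^\star$. Each fixed $x\notin F^\star\cup\{x_1,\dots,x_n\}$ is rejected by almost every $\theta$.*

*(ii) Suppose the inputs contain $m$ disjoint affine bases of their affine hull $F$, and $n\ge m(\dim F+1)+q$. For almost every $\theta$, the score of every $x$ equals*

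$$
\frac{\|\nabla_{b^1}\Psi(x;\theta)\|_2}{\|\nabla_\theta\Psi(x;\theta)\|_2}\;\operatorname{dist}\big(\tilde x,\operatorname{span}\{\tilde x_i\}\big). \tag{4}
$$

*For the logistic loss, (4) also holds for the score (1) with the exact Hessian.*

*(iii) Run SGD on the logistic loss with labels in $\{0,1\}$, from an initial point that has a density. Fix the step sizes and batches in advance. Then every iterate has a density, so Theorem 4, (i) and (ii) apply to it almost surely.*

For i.i.d. samples from any atomless law, the hypothesis of (ii) holds almost surely for all large $n$. This covers disconnected and non-algebraic supports.

## 5 Examples

**Shifts of a signal.** Take a signal on $d=2K+1$ pixels with nonzero Fourier coefficients $c_1,\dots,c_K$. Its continuous cyclic shifts form a curve $M$, on which the Fourier coefficients divided by $c_k$ are $\xi_k=e^{\mathrm ikt}$. The hull of $M$ consists of all signals with the same mean, and by (2) the first-order score accepts all of them. Inside the hull, the quadrics $|\xi_1|^2=1$ and $\xi_{k+1}=\xi_1\xi_k$ cut out $M$. The second-order score therefore accepts only the shifts.

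**The hypotheses of Theorem 1 are needed.**

- The network $\sigma(x(1))+\sigma(x(2))-1$ vanishes exactly on a strictly convex analytic curve. So analytic manifolds cannot replace algebraic ones.
- The network $\sigma(x(1)+x(2))-\sigma(x(1))-\sigma(x(2))+\sigma(0)$ vanishes exactly on the two axes. So unions of manifolds cannot be allowed.
- For the GELU activation $g(u)=u\Phi(u)$, the function $\psi(u)=ug'(u)-g(u)=u^2\Phi'(u)$ is a combination of first parameter derivatives. The function $\psi(x(1))-2e\,\psi(x(2))+e^2\psi(x(3))$ vanishes on the algebraic curve $(\sqrt t,\sqrt{t+2},\sqrt{t+4})$, $t>0$, whose hull is $\mathbb R^3$. So the theorem does not extend to all analytic activations.

**Small eigenvalues.** We have $\sigma(\eta u)+\sigma(-\eta u)-2\sigma(0)=\eta^2u^2/4+O(\eta^4)$, so a quadric can produce *approximate* null vectors. Our results do not rule out a useful detector that truncates the spectrum and uses a positive threshold. They show that any sensitivity to curvature in such a detector comes from nonzero eigenvalues.

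## 6 Related work

**Null-space scores.** Scores like (1) were later used by Madras, Atwood and D'Amour [MAD20] and by Miani, Roy and Hauberg [MRH24]. The latter show that their score vanishes on the training data and is positive whenever the test point raises the rank of the tangent kernel. Theorems 2 and 4 determine when this happens.

**Identifiability.** Fukumizu [Fuk96] characterizes nonsingular Fisher information for one hidden layer, under a positive input density. Fefferman [Fef94] and Vlačić and Bölcskei [VB21] identify deep networks from their values on the whole input space. We know of no earlier result that passes from a curved lower-dimensional set to its hull for all weights. Theorem 1 is an analogue for networks of the Ax–Lindemann theorem, and rests on Ax's inequality [Ax71]. The dimension count in Theorem 2 follows Sontag [Son02], and its converse inclusion uses the same mechanism as null spaces of polynomial moment matrices. Combining an Ax–Lindemann statement with point counting, as in Theorem 3, follows Pila and Zannier [PZ08].

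**Jacobian rank.** For generic data and a broad class of activations, Madden and Thrampoulidis [MT23] prove that the first-layer Jacobian of a two-layer network has rank $\min\{md,n\}$. Madden [Mad24] gives lower bounds for deeper networks on generic data. Singh, Bachmann and Hofmann [SBH21] relate Hessian rank to the rank of the data, mainly for linear networks. Theorem 4 is restricted to softplus, but it is exact at every depth and for every set of distinct inputs. The related dimension problem for restricted Boltzmann machines, which has an extra linear term and inputs on the Boolean cube, was solved by Montúfar and Morton [MM17]. The splitting step in our Lemma 3 is modeled on Debarre's study of sums of subvarieties of abelian varieties [Deb95], and Lemma 6 adapts the method of [Ax71].

## Appendix A. Proofs

Real analytic functions on a connected manifold form an integral domain, and a nonzero one is nonzero almost everywhere. Ranks and transcendence degrees are taken in the fraction field.

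### A.1 Proof of Theorem 1

Let $\mathcal O$ be the ring of real analytic functions on $\operatorname{aff}M$. For a subalgebra $R\subseteq\mathcal O$, let $\mathcal P_jR$ be the set of finite sums $\sum f_a\phi_a$, with $\phi_a\in R$ and $f_a$ a polynomial of degree at most $j$. Let $\overline R$ be the subalgebra of elements of $\mathcal O$ that are algebraic over the fraction field of $R$. Let $\mathbb R(M)$ be the field of rational functions on $M$. Its transcendence degree over $\mathbb R$ is $\dim M$, because $M$ is semialgebraic [BCR98, §2.8].

Let $Y\subset\mathcal O$ be a $\mathbb Q$-vector space containing $\mathbb R$, with $r=\dim_{\mathbb Q}(Y/\mathbb R)$ finite, and let $R=\overline R$ be a subalgebra. Call $(Y,R)$ *admissible* if

- (a) $\operatorname{trdeg}_{\mathbb R}R\le r$;
- (b) $y\in\mathcal P_1R$ and $e^y\in R$ for all $y\in Y$;
- (c) no nonzero element of $Y$ vanishes on $M$.

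The pair $(\mathbb R,\mathbb R)$ is admissible.

**Lemma 1.** *If $(Y,R)$ is admissible, every element of $\mathcal P_jR$ that vanishes on $M$ vanishes on $Z_j(M)$. In particular, an element of $\mathcal P_1R$ that vanishes on $M$ is zero.*

*Proof.* By (c), the restriction $Y|_M$ has dimension $r$ modulo constants. By (b) and Lemma 5, the field generated by $R|_M$ over $\mathbb R(M)$ has transcendence degree at least $r$ over $\mathbb R(M)$. Choose $t_1,\dots,t_r\in R$ whose restrictions are algebraically independent over $\mathbb R(M)$. By (a), they form a transcendence basis of $R$.

A nonzero $\phi\in R$ satisfies a polynomial equation over $\mathbb R[t]$ with nonzero constant term. That term does not vanish on $M$, so $\phi$ does not either. Thus restriction is injective on $R$.

Let $K$ be the fraction field of $R|_M$. It has a transcendence basis that remains independent over $\mathbb R(M)$, so it is free from $\mathbb R(M)$ over $\mathbb R$. It contains no square root of $-1$, so it is a regular extension of $\mathbb R$. A regular extension that is free from another extension is linearly disjoint from it [Lan02, VIII, §4]. Hence elements of $R$ that are linearly independent over $\mathbb R$ have restrictions that are linearly independent over $\mathbb R(M)$.

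Write the given element as $\sum f_a\phi_a$, with the $\phi_a$ linearly independent over $\mathbb R$. Then each $f_a$ vanishes on $M$, and therefore on $Z_j(M)$. ∎

**Lemma 2.** *Let $(Y,R)$ be admissible, and let $y\in\mathcal O$ satisfy $y\in\mathcal P_1R$ or $e^y\in R$. Then $(Y+\mathbb Qy,R')$ is admissible for some $R'\supseteq R$.*

*Proof.* We may assume $y\notin Y$. Put $R'=\overline{R[e^y]}$ in the first case and $R'=\overline{R[y]}$ in the second. The dimension $r$ rises by one and the transcendence degree by at most one, which gives (a). Rational powers of $e^y$ are algebraic over $\mathbb R(e^y)$, which gives (b).

If (c) fails, then $y+y_0$ vanishes on $M$ for some $y_0\in Y$. In the first case, $y+y_0\in\mathcal P_1R$. In the second case, $e^{y+y_0}-1\in R$. In either case, Lemma 1 for the old pair gives $y+y_0=0$, contrary to $y\notin Y$. ∎

Fix $\theta$ and restrict all functions to $\operatorname{aff}M$. We go through the units in order, maintaining an admissible pair with $z_s\in\mathcal P_1R$ for all earlier $s$.

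At unit $t$ we have $u_t\in\mathcal P_1R$, so Lemma 2 lets us add $u_t$ to $Y$. Then $R$ contains every rational function of $e^{u_t}$ with no pole on $(0,\infty)$. This includes $\sigma_t^{(k)}(u_t)$ for all $k\ge1$. It also includes $z_t$ for a sigmoid or tanh unit. For a softplus unit, $e^{z_t}=1+e^{u_t}\in R$, so Lemma 2 lets us add $z_t$ to $Y$, after which $z_t\in\mathcal P_1R$ by (b).

In the end $\Psi\in\mathcal P_1R$. This conclusion also holds with SiLU units, since $u_t\sigma'(u_t)\in\mathcal P_1R$.

By the chain rule and induction on $t$, a first $\theta$-derivative of $u_t$ or $z_t$ is a sum of terms, each a product of one $z_s$ and a polynomial in $\theta$ and the $\sigma_{s'}'(u_{s'})$. Each further differentiation adds at most one factor $z_s$, together with derivatives of activations. Hence all derivatives of $\Psi$ of order at most $j$ lie in $\mathcal P_jR$. Lemma 1 completes the proof. ∎

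### A.2 Proof of Theorem 2

The sets below are definable in the real exponential field, which is o-minimal [Wil96]. We use the fiber dimension formula [Dri98, Ch. 4].

Let $k=\dim M$. Consider the pairs $(\theta,v)$ with $\|v\|_2=1$ for which $v^\top D^j\Psi(\cdot\,;\theta)$ is not identically zero on $M$. They form a set of dimension at most $p+N_j-1$. For each pair, the zero set in $M$ has empty interior, and so has dimension at most $k-1$. The tuples in $M^n$ that lie entirely in one such zero set therefore form a set of dimension at most

$$
p+N_j-1+n(k-1)<nk.
$$

The sample avoids this set almost surely. Then, for every $\theta$, any $v$ orthogonal to the training vectors satisfies $v^\top D^j\Psi=0$ on $M$. By Theorem 1 it does so on $Z_j(M)$, which gives the first inclusion.

For the second, $\Psi$ depends on the weights $w$ and the bias $b$ of the given unit only through $w^\top x+b$. Hence $\partial_w^\alpha\partial_b^{\,j-|\alpha|}\Psi=x^\alpha\partial_b^j\Psi$ for $|\alpha|\le j$. If $f$ has degree at most $j$ and vanishes on $M$, then $f\cdot\partial_b^j\Psi=v^\top D^j\Psi$ for a constant vector $v$ orthogonal to the training vectors. So $f\cdot\partial_b^j\Psi$ vanishes on $\mathcal A_j$. ∎

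### A.3 Proof of Theorem 3

The sets $\{x:\Pi\nabla_\theta\Psi(x;\theta)=0\}$, indexed by $\theta$ and a matrix $\Pi$, form one definable family. The Pila–Wilkie theorem for families [PW06] gives a constant $C$ with the following property. Each member has at most $CQ^\epsilon$ rational points of height at most $Q$ outside the union of its connected semialgebraic subsets of positive dimension.

Suppose $x$ lies in such a subset $S\subseteq\mathcal A$. By Nash curve selection [BCR98, §8.1], there is a semialgebraic analytic map $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subseteq S\setminus\{x\}$. It embeds some subinterval of $(0,1)$ as an algebraic manifold. By Theorem 1, the affine hull of this arc lies in $\mathcal A$. The hull has positive dimension, and it contains $x$ because $\gamma$ is analytic. ∎

### A.4 Proof of Theorem 4

For $S\subseteq[n]$, let $\operatorname{rk}S$ be the rank of $\{\tilde x_i:i\in S\}$. Call $S$ *$m$-independent* if these vectors split into $m$ linearly independent sets. By the matroid union theorem [Oxl11, Ch. 11], the largest $m$-independent subset of $S$ has size

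$$
\rho(S)=\min_{S'\subseteq S}\big(|S\setminus S'|+m\operatorname{rk}S'\big).
$$

The right side of (3) equals $\min\{n,\rho([n])+q\}$.

For $x$ in an affine subspace $F$, the gradient lies in

$$
T(F)=\big(\mathbb R^m\otimes\operatorname{span}\{\tilde x:x\in F\}\big)\oplus\mathbb R^q,
$$

which has dimension $m(\dim F+1)+q$. This proves the upper bound in (3). For the lower bound it suffices to find a minor of that size which is not identically zero.

#### A.4.1 The first layer

Let $X$ have rows $\tilde x_i^\top$. Let $w_k\in\mathbb R^{d+1}$ hold the weights and bias of the $k$th unit, and put

$$
D_k=\operatorname{diag}(\sigma'(Xw_k)),\qquad B=[D_1X\mid\cdots\mid D_mX].
$$

Then $B$ is the Jacobian of $\phi(w)=\sum_k\sigma(Xw_k)$. We work over the fraction field $\mathcal K$ of the analytic functions of $w$.

**Lemma 3.** *Let $S$ index a minimal dependent set of rows of $B$, and let $\omega$ be their linear relation. Then $S$ is not $m$-independent, and $\sum_i\omega_i\ne0$.*

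*Proof.* Discard the other rows and normalize $\omega_1=1$. Let $c_1=1,c_2,\dots,c_N$ be a basis of the real span of the functions $\omega_i$. Write $\omega=\sum_jc_ja_j$. The vectors $a_j$ are real and linearly independent; let $A$ have them as columns.

Put $\phi_j=a_j^\top\phi$. The left kernel of $B$ is spanned by $\omega$, so

$$
\sum_jc_j\,d\phi_j=0 \tag{5}
$$

is, up to scale, the only relation among the $d\phi_j$. Thus $A^\top B$ has rank $N-1$, and $d\phi_2,\dots,d\phi_N$ are independent.

Let $v=(v_1,\dots,v_m)$, with entries in $\mathcal K$, satisfy $A^\top Bv=0$. Let $\partial$ be differentiation along $v$, so that $\partial\phi_j=0$ for all $j$. Taking the exterior derivative of (5) and contracting with $v$ gives $\sum_j(\partial c_j)\,d\phi_j=0$. Since $\partial c_1=0$, every $\partial c_j$ vanishes. Hence $\partial\omega=0$.

Lemma 6 now gives $A^\top D_kXv_k=0$ for each $k$ separately. So the kernel of $A^\top B$ is the product of the kernels of its $m$ blocks. By symmetry the blocks have a common rank $\kappa$, and therefore $N-1=m\kappa$.

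By Lemma 7 there is $I\subseteq S$ with $|I|=N$ and $\operatorname{rk}I\le\kappa$. Hence $|I|>m\operatorname{rk}I$, so $S$ is not $m$-independent. The rows in $I$ lie in a space of dimension $m\operatorname{rk}I$, so they are dependent. Minimality gives $I=S$ and $N=|S|$. The $\omega_i$ are thus linearly independent over $\mathbb R$, and their sum is nonzero. ∎

It follows that the rows of $B$ indexed by any set $S$ have rank at least $\rho(S)$.

#### A.4.2 The remaining layers

Write $u_k^\ell(i)$ and $h_k^\ell(i)$ for the values at $x_i$, viewed as functions of $\theta$. Put $E_k^\ell(i)=e^{u_k^\ell(i)}$ and $s_k^\ell(i)=\sigma'(u_k^\ell(i))$. Let $K_0$ be the field generated over $\mathbb R$ by $\theta$ and the $E_k^1(i)$.

**Lemma 4.** *The functions $h_k^\ell(i)$, $1\le\ell\le L$, and $s_k^\ell(i)$, $2\le\ell\le L+1$, are algebraically independent over $K_0$.*

*Proof.* We may replace $s=E/(1+E)$ by $E$. Adjoin blocks of $n$ functions in the order $h_1^1,h_2^1,\dots$, then $E_1^2,E_2^2,\dots$, then $h_1^2,h_2^2,\dots$, and so on. Suppose a block satisfies a nonzero polynomial $f$ whose coefficients are polynomials in $\theta$ and the earlier functions.

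For a block $h_k^\ell$, vary $b=b_k^\ell$ and fix the other parameters generically. The coefficients of $f$ are then entire in $b$, and not all zero. Also $h_k^\ell(i)=\log(1+e^{b+\alpha_i})$ with distinct real $\alpha_i$. The $\alpha_i$ are distinct because the inputs are distinct when $\ell=1$, and because the $h_1^{\ell-1}(i)$ are independent when $\ell>1$. These logarithms have disjoint sets of branch points. Continuing around them gives $f(h+2\pi\mathrm i\nu)=0$ for all $\nu\in\mathbb Z^n$ and all real $b$. This forces $f=0$.

For a block $E_k^\ell$, vary $t=W_{k1}^\ell$ instead. The coefficients of $f$ are polynomials in $t$, and $E_k^\ell(i)=c_ie^{t\mu_i}$ with $c_i>0$ and $\mu_i=h_1^{\ell-1}(i)$. The $\mu_i$ are algebraically independent functions, so their values are rationally independent for almost all parameters. Distinct monomials then give distinct exponentials in $t$, and these are linearly independent over $\mathbb R[t]$. Again $f=0$. ∎

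Backpropagation gives $\delta^{L+1}=1$ and $\delta_k^\ell=s_k^\ell\sum_jW_{jk}^{\ell+1}\delta_j^{\ell+1}$. The last $q$ coordinates of the $i$th gradient are the $\delta_j^\ell$ and the $\delta_j^\ell h_k^{\ell-1}$ with $\ell\ge2$. They form a polynomial vector $\tau(\zeta_i)$ in the variables $\zeta_i$ of Lemma 4 that belong to $x_i$.

These $q$ polynomials are linearly independent over $K_0$. For the $\delta$'s this follows by downward induction: among layers $\ge\ell$, the variable $s_k^\ell$ occurs only in $\delta_k^\ell$, and with a nonzero coefficient. The products are then independent too, since no $h$ occurs in any $\delta$. So finitely many values of $\tau$ at $K_0$-points span $K_0^q$.

The full gradient is $(\Lambda_i\tau(\zeta_i),\tau(\zeta_i))$, where $\Lambda_i$ is the $K_0$-linear map

$$
\Lambda_it=\Big(s_k^1(i)\sum_jW_{jk}^2\,t_{b_j^2}\;\tilde x_i\Big)_{k\le m}.
$$

Its values therefore span $U_i=\{(\Lambda_it,t):t\in K_0^q\}$. We claim that for every $S\subseteq[n]$,

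$$
\dim\sum_{i\in S}U_i\ge\min\{|S|,\rho(S)+q\}. \tag{6}
$$

Take $t$ to be the coordinate vector of $b_1^2$. This shows that the projection of the sum onto the first layer contains the rows of $B$ indexed by $S$, with block $k$ scaled by $W_{1k}^2\neq0$. If these rows are independent, (6) follows. Otherwise Lemma 3 gives a relation $\omega$ among them with $\sum\omega_i\ne0$, and we may take it over $K_0$. For every $t$,

$$
\sum_i\omega_i(\Lambda_it,t)=\Big(0,\big(\textstyle\sum_i\omega_i\big)t\Big).
$$

So the sum contains $0\oplus K_0^q$, and its projection has dimension at least $\rho(S)$. This proves (6).

Let $S_0$ consist of a largest $m$-independent set and as many further indices as possible, up to $q$. Then $|S_0|=\min\{n,\rho([n])+q\}$, and every $S\subseteq S_0$ has $|S|\le\rho(S)+q$.

Rado's theorem [Oxl11, Ch. 11] says that finite sets of vectors have linearly independent representatives if, for each $k$, every $k$ of the sets span dimension at least $k$. By (6), some substitution for the $\zeta_i$ makes the gradients indexed by $S_0$ independent. So some minor of order $|S_0|$ is a nonzero polynomial in the $\zeta_i$ over $K_0$. By Lemma 4 it is a nonzero function of $\theta$. ∎

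### A.5 Proof of Corollary 3

(i) Counting points and dimensions gives

$$
\operatorname{ex}(\operatorname{aff}(F\cup F'))+\operatorname{ex}(F\cap F')\ge\operatorname{ex}(F)+\operatorname{ex}(F').
$$

So the hull of two maximizers is a maximizer, and $F^\star$ exists. Theorem 4, applied to the inputs in $F^\star$, shows that their gradients span $T(F^\star)$. Hence all of $F^\star$ is accepted. Adding a new input outside $F^\star$ leaves $\max\{e^\star,0\}$ unchanged, so it raises the generic rank.

(ii) An affine subspace $F'\subseteq F$ misses at least $m(\dim F-\dim F')$ inputs. Hence $F^\star=F$ and $V_n=T(F)$. The first-layer gradient is $\nabla_{b^1}\Psi\otimes\tilde x$, which gives (4).

For the exact Hessian, write $\pi_i=s^{L+1}(i)$ and $g_i=\nabla_\theta\Psi(x_i;\theta)$. The loss of sample $i$, with label $y_i$, has Hessian

$$
\pi_i(1-\pi_i)g_ig_i^\top+(\pi_i-y_i)\nabla_\theta^2\Psi(x_i;\theta). \tag{7}
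$$

By Lemma 4, the $\pi_i$ are algebraically independent over the entries of all the $g_i$ and $\nabla_\theta^2\Psi(x_i;\theta)$. The risk is invariant under translations orthogonal to $T(F)$, so $\operatorname{range}H\subseteq T(F)$.

As a polynomial in $\pi$, the determinant of $H$ on $T(F)$ has top-degree part $\det(-\frac1n\sum\pi_i^2g_ig_i^\top)$, taken on $T(F)$. This is nonzero because the $g_i$ span $T(F)$. So for almost every $\theta$, the matrices $H$, $G$ and $H^+GH^+$ all have range $T(F)$.

(iii) The Jacobian determinant of an SGD step is a polynomial in $\pi$. By (7), it equals $1$ under the substitution $\pi_i=y_i$. It is therefore a nonzero analytic function of $\theta$, and the step pulls null sets back to null sets. ∎

## Appendix B. Technical lemmas

### B.1 Lemma 5

Ax's theorem [Ax71, Theorem 3] implies the following. If analytic functions $y_1,\dots,y_N$ on a connected open subset of $\mathbb R^k$ are linearly independent over $\mathbb Q$ modulo constants, then

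$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(\partial_ay_b).
$$

**Lemma 5.** *Let $y_1,\dots,y_r$ be analytic on an algebraic manifold $M$, and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(M)(y,e^y)$ has transcendence degree at least $r$ over $\mathbb R(M)$.*

*Proof.* Let $k=\dim M$, and choose linear functions $l_1,\dots,l_k$ that are coordinates on a connected patch of $M$. Rescale each in turn by a real number outside a countable set, so that the $y$'s and $l$'s together are independent over $\mathbb Q$ modulo constants. By Ax's theorem, $\mathbb R(M)(y,e^y,e^l)$ has transcendence degree at least $r+2k$ over $\mathbb R$. The field $\mathbb R(M)$ contributes $k$, and the $e^{l_a}$ contribute at most $k$. ∎

### B.2 Lemma 6

We use the notation of A.4.1 and two facts from [Ros76]. Let $\partial$ be a derivation of $\mathcal K$ with field of constants $C$, and let $\mathrm d:\mathcal K\to\Omega_{\mathcal K/C}$ be the universal derivation.

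- There is an additive map $\mathcal L$ on $\Omega_{\mathcal K/C}$ with $\mathcal L(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$. In particular, $\mathcal L(\mathrm dg/g)=\mathrm d(\partial g/g)$.
- If $g_t\in C$ are linearly independent over $\mathbb Q$ and $\sum_tg_t\,\mathrm df_t/f_t=0$, then each $f_t$ is algebraic over $C$. In particular, $\partial f_t=0$.

**Lemma 6.** *Let $\partial$ be differentiation along $v\in\mathcal K^{m(d+1)}$. Suppose $\omega\in\mathcal K^n$ satisfies $\partial\omega=0$ and $X^\top D_k\omega=0$. Then $\lambda(\omega)^\top D_kXv_k=0$ for every $\mathbb R$-linear map $\lambda:\mathcal K\to\mathbb R$, applied entrywise.*

*Proof.* Put $E_i=e^{\tilde x_i^\top w_k}$, and let $\xi(c)=\sum_ic_i\,\mathrm dE_i/E_i$ for $c\in\mathcal K^n$. Set

$$
\eta=\sum_i\omega_i\frac{\mathrm d(1+E_i)}{1+E_i}=\xi(D_k\omega).
$$

For real $c\in\ker X^\top$ we have $\mathcal L\xi(c)=\mathrm d(c^\top Xv_k)=0$. Since $\omega\in C^n$, we also have $\mathcal L\eta=\mathrm d(\omega^\top D_kXv_k)=0$.

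Because $X^\top D_k\omega=0$, the form $\eta$ lies in the $\mathcal K$-span of the $\xi(c)$ with real $c\in\ker X^\top$. Expand $\eta$ in a basis chosen among these forms and apply $\mathcal L$. This shows that $\partial$ kills the coefficients. Hence $\eta=\xi(\gamma)$ for some $\gamma\in C^n$ with $X^\top\gamma=0$.

Let $(g_t)$ be a $\mathbb Z$-basis of the additive group generated by the entries of $\omega$ and $\gamma$. Write $\omega=\sum g_t\alpha_t$ and $\gamma=\sum g_t\beta_t$ with $\alpha_t,\beta_t\in\mathbb Z^n$. The identity $\eta=\xi(\gamma)$ becomes

$$
\sum_tg_t\frac{\mathrm df_t}{f_t}=0,\qquad f_t=\prod_i(1+E_i)^{\alpha_{ti}}E_i^{-\beta_{ti}}.
$$

So $\partial f_t=0$, which says that $\alpha_t^\top D_kXv_k=\beta_t^\top Xv_k$. Multiplying by $\lambda(g_t)$ and summing gives

$$
\lambda(\omega)^\top D_kXv_k=\lambda(\gamma)^\top Xv_k=0,
$$

because $X^\top\lambda(\gamma)=\lambda(X^\top\gamma)=0$. ∎

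### B.3 Lemma 7

**Lemma 7.** *If $A\in\mathbb R^{n\times N}$ has rank $N$, there is $I\subseteq[n]$ with $|I|=N$ and $\operatorname{rk}I\le\operatorname{rank}(A^\top D_kX)$.*

*Proof.* The $\tilde x_i$ are distinct and have last coordinate $1$. After relabeling, there is a vector $z$ with $0<\tilde x_1^\top z<\dots<\tilde x_n^\top z$. By column operations, we may assume that the columns $a_j$ of $A$ have their first nonzero entries equal to $1$, in distinct rows $i_j$.

Set $w_k=-tz$ and let $t\to\infty$. Since $\sigma'(u)\sim e^u$ as $u\to-\infty$,

$$
\frac{a_j^\top D_kX}{\sigma'(\tilde x_{i_j}^\top w_k)}\longrightarrow\tilde x_{i_j}^\top .
$$

Rank is lower semicontinuous, so $I=\{i_1,\dots,i_N\}$ has the required property. ∎
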